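# Generalized quasi-variational inequalities with shared constraints: Stability without convexity on the diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the generalized quasi-variational inequality of an $N$-player pseudo-game, in finite dimensional spaces, whose constraint functions are real valued and convex in each player's strategy but not jointly convex. We ask how deep inside the feasible set a profile can be made infeasible by a perturbation, within this class, of size $\varepsilon$ in the Hausdorff distance of the maximum norm. The depth is at most $5N\varepsilon$, whatever the dimensions of the strategy spaces. For scalar strategies and a cube the answer is exact: a profile survives all such perturbations if and only if its $N$ coordinate margins, in increasing order, are at least $\varepsilon,3\varepsilon,\dots,(2N-1)\varepsilon$. Both results extend to continuous constraints that are explicitly quasi-convex in each strategy.

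In the convex case, and given upper convergence of the operators, it follows that $\Gamma$-convergence of the constraints to real valued limits makes the generalized Kuhn–Tucker conditions stable. It also makes the dual problem stable when the feasible sets are uniformly bounded.

*Keywords:* Generalized quasi-variational inequality; Dual problem; Shared constraints; Separate convexity; $\Gamma$-convergence; Stability

## 1. Introduction

Morgan and Romaniello [1] studied the behavior under perturbations of the problem

$$(VP)\qquad \text{find } x\in K(x) \text{ and } x^*\in T(x) \text{ such that } \langle x^*,y-x\rangle\ge 0 \text{ for all } y\in K(x).$$

Here $T$ is a set-valued operator from a finite dimensional space $X$ to $X^*$,

$$K(x)=\{y\in X\mid f_j(x,y)\le 0,\ j=1,\dots,m\},$$

and each $f_j(x,\cdot)$ is convex. Write $F=(f_1,\dots,f_m)$, and let $\partial_2$ denote the subdifferential in the second variable. The dual problem, introduced in [2], is

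$$(DVP)\qquad \text{find } u\in\mathbb R^m_+ \text{ and } d\in G(u) \text{ such that } \langle d,v-u\rangle\ge 0 \text{ for all } v\in\mathbb R^m_+,$$

where

$$G(u)=\Big\{-F(x,x)\ \Big|\ 0\in T(x)+\sum_j u_j\partial_2f_j(x,x)\Big\}.$$

Thus $u$ solves $(DVP)$ exactly when, for some $x$, the pair $(x,u)$ satisfies the generalized Kuhn–Tucker conditions

$$(KT)\qquad F(x,x)\le0,\quad u\ge 0,\quad \langle u,F(x,x)\rangle=0,\quad 0\in T(x)+\sum_j u_j\partial_2f_j(x,x).$$

For perturbed data $T_n$ and $f_j^n$ we write $K_n$, $(VP)_n$, $(DVP)_n$ and $(KT)_n$. We denote by $B$ and $B_n$ the sets of fixed points of $K$ and $K_n$.

The stability theorem for the dual problem [1, Theorem 4] requires the diagonal functions $x\mapsto f^n_j(x,x)$ to $\Gamma$-converge and to be convex. Their convexity serves to turn $\Gamma$-convergence into continuous convergence.

In a pseudo-game this is a real restriction. Let $X=X_1\times\dots\times X_N$, and let the $j$th constraint be imposed on player $i(j)$, so that

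$$f_j(x,y)=g_j\big(y_{i(j)},x_{-i(j)}\big).\tag{1}$$

A shared constraint is listed once for each player who shares it. The diagonal function is then $g_j$. Suppose that a constraint is imposed on all the players whose strategies enter it. Then the convexity assumption in $(VP)$ says only that $g_j$ is convex in each $x_i$ when the other strategies are fixed. We call a real valued function with this property *player-convex*. An example that is not convex is $x_1x_2-1$.

We ask whether convexity on the diagonal can be dropped for such constraints, and at what price. The question is geometric. A closed convex set that comes within $\varepsilon$ of every point of a ball of radius $\varepsilon$ contains its center, by Rådström's cancellation law [3]. How large must the ball be when the set is $\{g\le 0\}$ with $g$ player-convex?

In Section 2 we show that, for the maximum norm on $X$, radius $5N\varepsilon$ suffices in all dimensions, and that only the boundary of the ball has to be approached. For scalar strategies the least radius is exactly $(2N-1)\varepsilon$, and we determine all the points of a cube that are forced to be feasible. Section 3 treats the dual problem and the conditions $(KT)$. Section 4 treats Social Nash Equilibria.

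The closest earlier result comes from the calculus of variations. Kirchheim [4] (see also [5]) proved the following. If $C$ is a compact subset of a bounded open set $U$ of matrices, there is $\varepsilon>0$ such that $C$ lies in the rank-one convex hull of every set that comes within $\varepsilon$ of each point of $\partial U$. For player-convex functions, the existence of *some* radius, depending on the dimension, is essentially this theorem, and we do not claim it. The qualitative statements about player-convex functions in Sections 3 and 4 could be based on that fact alone. To our knowledge, the exact answer, the dimension-free linear bound, the quasi-convex case and the consequences for duality are new.

For two scalar players, the sufficiency of radius $3\varepsilon$ is the four-point configuration of Aumann and Hart [6] and Tartar [7]. Separately convex hulls of finite sets are studied in [8,9]. Our proofs use two ideas from that literature: maximizing over a compact set with controlled extreme points, and discarding points one at a time (see also [10]).

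The equivalence of $\Gamma$-convergence and locally uniform convergence is classical for finite convex functions [11, Theorem 7.17]. For separately convex functions that are *assumed* to be locally equibounded, it follows from the Lipschitz estimate in [12]. Convergence results for constraints given by inequalities, such as [1, Theorem 9] and the recent [13, Proposition 2.4(c)], assume an upper estimate along *every* convergent sequence of the rivals' strategies. Here that estimate is a conclusion.

## 2. Stability of the feasible set

Except in Proposition 6 and Example 7, the $X_i$ are nonzero finite dimensional normed spaces. Products carry the maximum norm, and $\mathbb B(x,r)$ is a closed ball. A set $A$ *$\varepsilon$-covers* a set $E$ if every point of $E$ is at distance at most $\varepsilon$ from some point of $A$.

A real valued function $h$ on a vector space is *explicitly quasi-convex* if, for every real $M$,

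$$h(a)<M,\quad h(w)\le M,\quad 0\le\tau<1\quad\Longrightarrow\quad h\big((1-\tau)a+\tau w\big)<M.\tag{2}$$

Equivalently, $h$ is quasi-convex and, inside any segment whose end values differ, stays strictly below the larger one. Convex functions satisfy (2).

Let $\mathcal Q$ be the class of continuous functions $g:X\to\mathbb R$ that satisfy (2) in each $x_i$ separately. It is closed under finite maxima and under fixing some of the variables. It contains the player-convex functions, which are locally Lipschitz [12].

We use two systems of radii:

- **(V)** $\lambda=1+1/N$, $\ r_k=2N\lambda^{k-1}-N$, $\ \rho_k=\lambda r_k$;
- **(S)** if $X_i=\mathbb R$ for all $i$: $\ r_k=r+2(k-1)$, $\ \rho_k=r_k+1$, where $r\ge0$ is given.

In both cases the radii increase with $k$, and

$$r_{k+1}=\rho_k+1.\tag{3}$$

In case (V) we have $r_1=N$ and $\rho_N<(2e-1)N<5N$.

Both systems have the following property.

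**(P)** Let $v,b\in X_i$ with $0<\|v\|\le r_k$. Suppose that $b$ is within distance $1$ of $sv/\|v\|$ for some $s\ge\rho_k$. Then $v=(1-\tau)b+\tau w$ with $0\le\tau<1$ and $\|w\|\le r_1$.

In case (V), put $\nu=s/\|v\|\ge\lambda$, $\tau=1-1/\nu$ and $w=(\nu v-b)/(\nu-1)$. Then $\|w\|\le1/(\lambda-1)=N$. In case (S), $b$ has the sign of $v$ and $|b|\ge r_k\ge|v|$, so we take $w=0$.

For a set $I$ of $k$ players, let $X_I=\prod_{i\in I}X_i$ and

$$S_I=\{x\in X_I\mid \|x_i\|\le r_{\sigma(i)}\text{ for all } i\in I,\text{ for some bijection }\sigma:I\to\{1,\dots,k\}\}.$$

Define $Z_I$ in the same way, with $\rho$ in place of $r$. Both sets are compact and contain $0$. For $I=\emptyset$ they consist of one point. If $i\in I$ and $I'=I\setminus\{i\}$, then (3) gives

$$z'\in Z_{I'},\quad \|a'-z'\|\le1,\quad \|w\|\le r_1\quad\Longrightarrow\quad (a',w)\in S_I.\tag{4}$$

Indeed, player $i$ takes rank $1$ and every other player moves up one rank.

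**Lemma 1.** *Let $I$ have $k\ge1$ elements, let $h\in\mathcal Q$ on $X_I$, and let $c\in\mathbb R$. Assume that, for every $i\in I$, every $z'\in Z_{I\setminus\{i\}}$ and every unit vector $e\in X_i$, there exist $s\ge\rho_k$ and $a\in X_I$ such that*

$$\|a-(z',se)\|\le 1\quad\text{and}\quad h(a)<c.$$

*Then $h<c$ on $S_I$.*

**Proof.** If $r_k=0$, we are in case (S) with $k=1$ and $S_I=\{0\}$. The assumption gives points $a^-\le0\le a^+$ at which $h<c$, and quasi-convexity gives $h(0)<c$. We may therefore suppose that $r_k>0$, and we argue by induction on $k$.

Let $M=h(x)$ be the maximum of $h$ on $S_I$, and suppose that $M\ge c$. Take a bijection $\sigma$ for $x$, and put $i=\sigma^{-1}(k)$ and $I'=I\setminus\{i\}$. Then $x=(x',x_i)$ with $x'\in S_{I'}$ and $\|x_i\|\le r_k$.

We may assume that $x_i\ne0$. Otherwise, choose $v\in X_i$ with $\|v\|=r_k$. The points $(x',\pm v)$ belong to $S_I$, and by quasi-convexity one of them is also a maximizer.

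Fix $z'\in Z_{I'}$ and apply the assumption with $e=x_i/\|x_i\|$. We obtain a point $a=(a',a_i)$ with $h(a)<c\le M$. By (P),

$$x_i=(1-\tau)a_i+\tau w,\qquad 0\le\tau<1,\quad\|w\|\le r_1 .$$

By (4) we have $h(a',w)\le M$. Hence (2) gives $h(a',x_i)<M$.

We have shown that the set $\{h(\cdot,x_i)<M\}$ $1$-covers $Z_{I'}$. If $k=1$, this says that $h(x)<M$. If $k\ge2$, it shows that $h(\cdot,x_i)$ satisfies the assumption of the lemma on $X_{I'}$, with the constant $M$ and with $s=\rho_{k-1}$. By induction, $h(x',x_i)<M$ again. This contradicts $h(x)=M$. $\square$

**Theorem 2.** *Let $g\in\mathcal Q$, $c\in\mathbb R$ and $\varepsilon>0$, and let $D\subset X$ be compact. Assume that:*

1. *the set $\{g\le c\}$ $\varepsilon$-covers $\partial D$;*
2. *$\mathbb B(x,5N\varepsilon)\subseteq D$.*

*Then $g(x)\le c$.*

**Proof.** By translation and scaling, take $x=0$ and $\varepsilon=1$. Use (V), with $I=\{1,\dots,N\}$. Each half-line $\{(z',se)\mid s\ge\rho_N\}$ in Lemma 1 starts in $D$, because $\rho_N<5N$. It therefore meets $\partial D$. The lemma applies with any constant $c'>c$ and gives $g(0)<c'$. $\square$

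For scalar strategies the answer is exact.

**Theorem 3.** *Let $X_i=\mathbb R$ for all $i$, and let $Q=[-R,R]^N$, $x\in Q$ and $\varepsilon>0$. Let $\mu_1\le\dots\le\mu_N$ be the margins $R-|x_i|$, in increasing order. The following are equivalent:*

- **(a)** *$\mu_k\ge(2k-1)\varepsilon$ for $k=1,\dots,N$;*
- **(b)** *$g(x)\le0$ whenever $g\in\mathcal Q$ and $\{g\le0\}$ $\varepsilon$-covers the boundary of a compact set $D\supseteq Q$;*
- **(c)** *$g(x)\le0$ whenever $g$ is player-convex and $\{g\le0\}$ $\varepsilon$-covers all of $Q$.*

**Proof.** Take $\varepsilon=1$.

(a) $\Rightarrow$ (b). Since $R\ge\mu_N\ge2N-1$, we can use (S) with $r=R-(2N-1)$. Then $\rho_N=R$. Condition (a) says that the $k$th largest of the numbers $|x_i|$ is at most $r_{N-k+1}$, that is, $x\in S_{\{1,\dots,N\}}$. The half-lines in Lemma 1 start in $Q$, so they meet $\partial D$. The lemma gives $g(x)<c'$ for all $c'>0$.

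(b) $\Rightarrow$ (c). Take $D=Q$.

(c) $\Rightarrow$ (a). Suppose that $\mu_k<2k-1$ for some $k$. We construct a counterexample to (c) that depends only on the $k$ coordinates with the smallest margins. We thus work in $\mathbb R^k$, and write $x$ and $Q$ for their projections. Choose $\gamma$ and $\theta$ with

$$\max\{\mu_k,\,2k-2\}<\gamma<(2k-1)\theta,\qquad\theta<1 .$$

After reflecting and translating each coordinate, we have $x=\gamma\mathbf 1$ and $Q\subseteq[0,2L\theta]^k$ for some integer $L$. Here $\mathbf 1=(1,\dots,1)$.

*Step 1: a building block.* With $t^\pm=\max\{\pm t,0\}$, define

$$\psi(y)=\sum_{i=1}^k y_i^+\prod_{j\ne i}y_j^-\ -\ \prod_{j=1}^k y_j^- .\tag{5}$$

This is a diagonal analogue of Šverák's truncated determinants [14]. We can rewrite it as

$$\psi(y)=y_1\prod_{j\ne1}y_j^-+y_1^-\sum_{i\ne1}y_i^+\prod_{j\ne1,i}y_j^- .$$

So $\psi$ is convex in $y_1$ and, by symmetry, in each variable. It is negative when all the $y_i$ are negative. It vanishes when at least two of the $y_i$ are nonnegative.

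*Step 2: ordering a grid.* For $p\in\{1,\dots,L\}^k$, let $\kappa(p)$ be the least $j\in\{1,\dots,k-1\}$ such that at least $j+1$ entries of $p$ are at most $j$. If there is no such $j$, put $\kappa(p)=k$; in that case some entry of $p$ is at least $k$.

List the grid as $p^1,\dots,p^{L^k}$ with $\kappa$ nondecreasing. Let $q_0$ be the number of points with $\kappa<k$. We claim that

$$q\le q_0,\quad q<q'\quad\Longrightarrow\quad p_i^{q'}\ge p_i^q\ \text{ for at least two indices } i.\tag{6}$$

Suppose not, and let $j=\kappa(p^q)$. At least $j+1$ entries of $p^q$ are at most $j$, so at least $j$ entries of $p^{q'}$ are at most $j-1$. This forces $j\ge2$ and $\kappa(p^{q'})\le j-1$, contrary to the ordering.

*Step 3: the function.* Put

$$\eta=(1-\theta)/L^k,\qquad a^q=\theta(2p^q-\mathbf 1)+(q-1)\eta\mathbf 1 .$$

The points $\theta(2p-\mathbf 1)$ $\theta$-cover $Q$, so the points $a^q$ $1$-cover $Q$. For $q\le q_0$, let $\psi_q(y)=\psi(y-a^q-\eta\mathbf 1)$. Then

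$$\psi_q(a^q)<0,\qquad \psi_q(a^{q'})=0\ \text{ for } q'>q,\qquad \psi_q(x)=0 .$$

The second relation follows from (6). For the third, note that $p^q$ has two entries not exceeding $k-1$. At these indices,

$$a^q_i+\eta\le(2k-3)\theta+1-\theta<\gamma .$$

Next, let

$$g_0(y)=\prod_{i=1}^k\big((2k-1)\theta-y_i\big)^+ .$$

This function is player-convex and positive at $x$. It vanishes at $a^q$ for $q>q_0$, since $p^q$ then has an entry at least $k$.

Choose $\alpha_{q_0},\dots,\alpha_1\ge0$, in this order, so large that

$$g_0(a^q)+\sum_{l=q}^{q_0}\alpha_l\psi_l(a^q)\le0\qquad(q\le q_0).$$

The function $g=g_0+\sum_{l\le q_0}\alpha_l\psi_l$ is player-convex and nonpositive at every $a^q$. Since $g(x)=g_0(x)>0$, (c) fails. $\square$

Replacing $g$ by $\max\{g,\|\cdot\|-R-\varepsilon\}$ puts the counterexample within Hausdorff distance $\varepsilon$ of $Q$. Hence (a) also characterizes the profiles that remain feasible under all player-convex perturbations of $Q$ of Hausdorff size at most $\varepsilon$.

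For convex bodies, the Hausdorff distance $d_H$ between the boundaries equals the distance between the bodies [15]. The counterpart for $N$ players is the following.

**Corollary 4.** *Let $g,g'\in\mathcal Q$, and assume that $E=\{g\le0\}$ and $E'=\{g'\le0\}$ are nonempty and compact. Then*

$$d_H(\partial E,\partial E')\le5N\,d_H(E,E').$$

*For scalar strategies, $5N$ can be replaced by $2N-1$. This constant is optimal, even if $g$ is convex and $g'$ is player-convex.*

**Proof.** Let $\varepsilon=d_H(E,E')>0$ and $x\in\partial E'$. If $x\notin E$, then $d(x,\partial E)\le\varepsilon$. If $x\in E$ and $d(x,\partial E)>5N\varepsilon$, then Theorem 2 with $D=E$ shows that all points near $x$ belong to $E'$, which is impossible. Exchanging $E$ and $E'$ gives the inequality. For scalar strategies, use instead Theorem 3 at the centers of cubes of radius $(2N-1)\varepsilon$.

For optimality, take $R=2N-1$, $E=Q$ and $x=\delta\mathbf 1$ with $0<\delta<1$. Condition (a) fails at $x$ for $\varepsilon=1$. So there is a player-convex $g'$ with $d_H(E,E')\le1$ and $x\notin E'$. Condition (a) holds at $0$, so $0\in E'$. Thus $\partial E'$ meets the segment $[0,x]$, at distance at least $2N-1-\delta$ from $\partial E$. $\square$

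**Remark 5.** For any choice of the $X_i$, the best constant in Theorem 2 lies between $2N-1$ and $5N$. For the lower bound, choose functionals $\ell_i$ and vectors $e_i$ with $\|\ell_i\|=\|e_i\|=\ell_i(e_i)=1$, and compose the scalar counterexample with $(\ell_1,\dots,\ell_N)$. The covering property is preserved, as one sees by moving along the $e_i$. We do not determine the exact constant for vector strategies.

A rank-one convex function of a matrix is convex in each row. Theorem 2 therefore gives a quantitative form of Kirchheim's theorem, with $N$ the number of rows and a constant independent of the number of columns.

The duality of [2] is set in Banach spaces. Our bound carries over to them under one further assumption.

**Proposition 6.** *Let the $X_i$ be arbitrary normed spaces. Let $g$ be player-convex and bounded above on bounded sets. If $\{g\le c\}$ $\varepsilon$-covers $\mathbb B(x,5N\varepsilon)$, then $g(x)\le c$.*

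**Proof.** Take $x=0$ and $\varepsilon=1$, and use (V). We show by induction on $k=|I|$ that, for any such function $h$ on $X_I$ and any $c$, if $\{h\le c\}$ $1$-covers $Z_I$, then $h\le c$ on $S_I$. The case $k=0$ is trivial.

Let $M=\sup_{S_I}h<\infty$. Write any $y\in S_I$ as $(y',y_i)$, with $y'\in S_{I'}$ and $\|y_i\|\le r_k$. Given $z'\in Z_{I'}$, choose $a$ within distance $1$ of $(z',\lambda y_i)\in Z_I$ with $h(a)\le c$. Put $w=N(\lambda y_i-a_i)$. Then $\|w\|\le r_1$ and $y_i=(Na_i+w)/(N+1)$. By (4) and convexity,

$$h(a',y_i)\le\frac{Nc+M}{N+1}.$$

By induction, $h(y)$ satisfies the same bound. Taking the supremum over $y$ gives $M\le c$. $\square$

Continuity cannot replace the boundedness assumption.

**Example 7.** Let $X_1=X_2=\ell^2$, with canonical basis $(e_q)$. Take a dense sequence $(z^q)$ in $X$ such that both components of $z^q$ are supported on the indices less than $q$. Put $a^q=z^q+\frac12(e_q,e_q)$. These points $1$-cover $X$. With $\psi$ as in (5) for $k=2$, define

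$$\psi_q(x)=\psi\big(\tfrac14-\langle x_1,e_q\rangle,\ \tfrac14-\langle x_2,e_q\rangle\big).$$

Then $\psi_q(a^q)<0$, $\psi_q(0)=0$, and $\psi_q(a^l)=0$ for $l<q$. On each ball of radius $1/8$, all but finitely many $\psi_q$ vanish.

Choosing $\alpha_1,\alpha_2,\dots\ge0$ successively, we obtain a continuous player-convex function $g=1+\sum_q\alpha_q\psi_q$ with $g(a^q)\le0$ for all $q$. So $\{g\le0\}$ $1$-covers the whole space, and yet $g(0)=1$.

## 3. Stability of the dual problem and of the generalized Kuhn–Tucker conditions

We denote by Liminf and Limsup the Painlevé–Kuratowski limits of sets. A sequence $(g_n)$ *$\Gamma$-converges* to $g$ if, for every $x$:

- $g(x)\le\liminf g_n(x_n)$ for all sequences $x_n\to x$;
- $g_n(x_n)\to g(x)$ for some sequence $x_n\to x$, called a recovery sequence.

The sequence $(T_n)$ is *uniformly bounded* if $\bigcup_nT_n(C)$ is bounded for each bounded set $C$.

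**Lemma 8.** *Let $g_n\in\mathcal Q$, and let $U$ be an open subset of $\operatorname{Liminf}\{g_n\le c\}$. Then each compact set $C\subset U$ is contained in $\{g_n\le c\}$ for all large $n$.*

**Proof.** Choose $\varepsilon>0$ such that $D=C+\mathbb B(0,5N\varepsilon)\subset U$, and a finite subset of $D$ that $\varepsilon/2$-covers $D$. For large $n$, the set $\{g_n\le c\}$ $\varepsilon/2$-covers this finite set, and hence $\varepsilon$-covers $D$. Apply Theorem 2 at each point of $C$. $\square$

**Theorem 9.** *Let $g_n\in\mathcal Q$ $\Gamma$-converge to a function $g$ that is finite on an open set $\Omega$. Assume one of the following:*

1. *$g$ is continuous on $\Omega$;*
2. *every $g_n$ is player-convex.*

*Then $g_n\to g$ uniformly on the compact subsets of $\Omega$.*

**Proof.** In both cases we show that $g_n(x_n)\to g(x)$ whenever $x_n\to x\in\Omega$, which is equivalent to the conclusion.

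*Case 1.* Let $c>g(x)$, and let $U$ be an open neighborhood of $x$ on which $g<c$. Recovery sequences show that $U\subseteq\operatorname{Liminf}\{g_n\le c\}$. By Lemma 8, $g_n(x_n)\le c$ for large $n$. The lower estimate is part of the definition of $\Gamma$-convergence.

*Case 2.* Choose $\varepsilon>0$ with $D=\mathbb B(x,(5N+1)\varepsilon)\subset\Omega$, and a finite set $A\subset D$ that $\varepsilon/2$-covers $D$. Let $c>\max_Ag$. Recovery sequences at the points of $A$ show that $\{g_n\le c\}$ $\varepsilon$-covers $D$ for large $n$. By Theorem 2, $g_n\le c$ on $\mathbb B(x,\varepsilon)$.

The lower estimate at $x$ gives $g_n\ge g(x)-1$ on a fixed ball about $x$, for large $n$. So these $g_n$ are equibounded near $x$. The Lipschitz estimate for bounded convex functions, applied to one player at a time, makes them equi-Lipschitz on a smaller ball. Comparing $(x_n)$ with a recovery sequence at $x$ gives $g_n(x_n)\to g(x)$. $\square$

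**Remark 10.** There is also a rate. Let $g$ be $L$-Lipschitz on $X$, let $g'\in\mathcal Q$, and suppose that their epigraphs are at Hausdorff distance at most $\varepsilon$ in $X\times\mathbb R$. Then

$$\sup_X|g-g'|\le(5NL+1)\varepsilon .$$

Indeed, $\{g'\le g(x)+(5NL+1)\varepsilon\}$ $\varepsilon$-covers $\mathbb B(x,5N\varepsilon)$, so Theorem 2 bounds $g'(x)$ from above. The inequality $g\le g'+(L+1)\varepsilon$ is immediate. No Lipschitz condition on $g'$ is needed.

We can now remove convexity on the diagonal.

**Theorem 11.** *Let $f_j$ and $f_j^n$ be given by (1) from functions $g_j$ and $g^n_j$. Assume that:*

1. *$\operatorname{Limsup}\operatorname{graph}T_n\subseteq\operatorname{graph}T$;*
2. *every $g_j^n$ is player-convex;*
3. *for each $j$, the sequence $(g_j^n)_n$ $\Gamma$-converges to $g_j$, and $g_j$ is real valued.*

*If $(x_n,u_n)$ satisfies $(KT)_n$ and converges to $(x,u)$, then $(x,u)$ satisfies $(KT)$.*

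*If, in addition, the sets $B_n$ lie in a common bounded set, then every limit of solutions to $(DVP)_n$ is a solution to $(DVP)$.*

**Proof.** By Theorem 9, $g_j^n\to g_j$ locally uniformly. Hence $g_j$ is player-convex and, by (1), $f_j^n\to f_j$ locally uniformly on $X\times X$. The first three conditions in $(KT)_n$ therefore pass to the limit.

For the last condition, write

$$x_n^*+\sum_ju_{n,j}\,\xi_j^n=0,\qquad x_n^*\in T_n(x_n),\quad \xi_j^n\in\partial_2f_j^n(x_n,x_n).$$

The subgradient inequality gives

$$\|\xi_j^n\|\le\sup_{\|v\|\le1}f_j^n(x_n,x_n+v)-f_j^n(x_n,x_n),$$

and the right side is bounded in $n$. Along a subsequence, $\xi_j^n\to\xi_j$ for all $j$. Passing to the limit in the subgradient inequality gives $\xi_j\in\partial_2f_j(x,x)$. Then $x_n^*\to-\sum_ju_j\xi_j$, and this point belongs to $T(x)$ by assumption 1. So $(KT)$ holds.

Finally, if $u_n$ solves $(DVP)_n$, there is $x_n\in B_n$ such that $(x_n,u_n)$ satisfies $(KT)_n$. Extract a convergent subsequence of $(x_n)$ and apply the first part. $\square$

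Assumption 2 is automatic for real valued constraints imposed on all the players whose strategies enter them. Without such sharing it cannot be omitted.

**Example 12.** Take two scalar players and $T_n(x)=T(x)=x$. Each player has the private constraint $|x_i|-2\le0$. Player 1, but not player 2, is also subject to

$$g_1^n(x)=-x_1+(1-n|x_2|)^+\le0 .$$

This function is affine in $x_1$ and $\Gamma$-converges to $g_1(x)=-x_1$. For all $n$, the pair $x=(1,0)$, $u=(1,0,0)$ satisfies $(KT)_n$. In the limit problem, stationarity with this $u$ forces $x_1=1$, and complementarity then fails. So $u$ does not solve $(DVP)$.

**Remark 13.** The form (1) matters, because it lets the diagonal determine $\partial_2f_j$. For general $f_j$, a hypothesis off the diagonal has to be added to [1, Theorem 4], on which we have not relied. For instance, on $\mathbb R$ take

$$T_n=T\equiv-1,\qquad f(x,y)=y^2-1,\qquad f^n(x,y)=x^2-1+4x(y-x).$$

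All the diagonals equal $x^2-1$. The solution to $(DVP)_n$ is $1/4$, while the solution to $(DVP)$ is $1/2$.

## 4. Application to convergence of Social Nash Equilibria

Suppose that player $i$ minimizes a real valued cost $J_i$ that is convex in $x_i$. The Social Nash Equilibria are then the solutions to $(VP)$ with

$$T(x)=\prod_i\partial_{x_i}J_i(x)$$

and with $K$ given by (1); see [1, Section 4]. Let

$$C_i=\{x\in X\mid g_j(x)\le0\text{ whenever } i(j)=i\}$$

be the graph of the constraint of player $i$, and define $C_{i,n}$ likewise. If all the constraints are shared by all the players, then $C_i=B$ and $C_{i,n}=B_n$.

For the primal problem, convergence of these sets is enough. The functions that describe them need not converge.

**Theorem 14.** *Let $x_n\to x$. Assume that:*

1. *all the functions $g_j$ and $g_j^n$ belong to $\mathcal Q$;*
2. *for each $i$, $C_{i,n}\to C_i$ in the sense of Painlevé–Kuratowski;*
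3. *for each $i$, there is $\bar y_i$ such that $g_j(\bar y_i,x_{-i})<0$ whenever $i(j)=i$.*

*Then $K_n(x_n)\to K(x)$ in the sense of Painlevé–Kuratowski.*

*Suppose, in addition, that $(T_n)$ is uniformly bounded, that $\operatorname{Limsup}\operatorname{graph}T_n\subseteq\operatorname{graph}T$, and that $x_n$ solves $(VP)_n$ for each $n$. Then $x$ solves $(VP)$.*

**Proof.** Assumption 2 gives $\operatorname{Limsup}K_n(x_n)\subseteq K(x)$ directly.

Conversely, let $y\in K(x)$ and $0\le\tau<1$, and put $y^\tau=(1-\tau)\bar y+\tau y$. By (2) with $M=0$,

$$g_j(y_i^\tau,x_{-i})<0\qquad\text{whenever } i(j)=i .$$

So $(y_i^\tau,x_{-i})$ is an interior point of $C_i$. Apply Lemma 8 to the functions $\max_{j:\,i(j)=i}g_j^n\in\mathcal Q$; for a player without constraints there is nothing to prove. We obtain $(y_i^\tau,x_{n,-i})\in C_{i,n}$ for large $n$. Hence $y^\tau\in\operatorname{Liminf}K_n(x_n)$. This set is closed, so letting $\tau\to1$ shows that it contains $y$.

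The last assertion follows as in [1, Proposition 8]. We have $x\in K(x)$. Along a subsequence, the points $x_n^*\in T_n(x_n)$ from $(VP)_n$ converge to some $x^*\in T(x)$. For $y\in K(x)$, take $y_n\in K_n(x_n)$ with $y_n\to y$, and pass to the limit in $\langle x_n^*,y_n-x_n\rangle\ge0$. $\square$

It is not enough that the sections of $B_n$ be convex. The class $\mathcal Q$ cannot be enlarged to include extended real valued convex constraints, or merely quasi-convex ones.

**Example 15.** Let $B=[-1,1]^2$, described by the shared constraint $\|x\|-1\le0$, and let $J_i(x)=x_i^2$. The only equilibrium is $0$.

Let $B_n\subset B$ be a finite set that $1/n$-covers $B$, contains $\bar x=(\frac12,\frac12)$, and has no two points on a horizontal or vertical line. Then $B_n\to B$, and assumption 3 of Theorem 14 holds at $\bar x$.

The indicator function of $B_n$ is lower semicontinuous and convex in each variable. For small $\delta_n>0$, the function $\min\{1,d(\cdot,B_n)/\delta_n\}$ is continuous and quasi-convex in each variable, since each horizontal or vertical line comes within $\delta_n$ of at most one point of $B_n$. With either function as the shared constraint, $K_n(\bar x)=\{\bar x\}$. So $\bar x$ is an equilibrium of every perturbed pseudo-game, but not of the limit.

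Finally, Theorem 9 applies to the costs of a potential game. In general $\Gamma$-convergence preserves only the global minimizers of the potential. Under player-convexity it preserves all the equilibria.

**Corollary 16.** *Assume that:*

1. *for each $i$, the functions $J_{i,n}-\Phi_n$ and $J_i-\Phi$ do not depend on $x_i$;*
2. *the potentials $\Phi_n$ are player-convex and $\Gamma$-converge to $\Phi$, and $\Phi$ is real valued.*

*Then the operators $T_n=\prod_i\partial_{x_i}J_{i,n}$ and $T$ satisfy the assumptions on the operators in Theorems 11 and 14. In particular, in the absence of constraints, every limit of Nash equilibria of the perturbed games is a Nash equilibrium of the limit game.*

**Proof.** We have $T_n=\prod_i\partial_{x_i}\Phi_n$ and $T=\prod_i\partial_{x_i}\Phi$. By Theorem 9, $\Phi_n\to\Phi$ locally uniformly. As in the proof of Theorem 11, the partial subgradients of the $\Phi_n$ are uniformly bounded on bounded sets, and their limits are partial subgradients of $\Phi$. Without constraints, the equilibria are the zeros of these operators. $\square$
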